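# In Sectors Narrower than π, Necessity of the Small Phase Condition for Symmetric m-Ports Takes m−1 Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen and Qiu showed that the small phase condition is necessary for a symmetric plant to be stable against all symmetric phase bounded uncertainties. In circuit terms, their destabilizing uncertainty is one scalar element attached to the $m$ ports through $m-1$ ideal transformers. We show that this number cannot be lowered, and find the exact loss for each smaller number. The uncertainty is a network of arbitrary size with at most $t$ two-winding transformers, whose branch phases lie in a fixed interval containing $0$ and shorter than $\pi$. Among symmetric frequency-wise sectorial plants that are stable against all such networks, the supremum of the violation of the small phase condition is exactly $\pi(1-1/\lceil m/(t+1)\rceil)$. Without transformers, robust stability constrains the average of the phases and, up to arbitrarily small errors, no other feature of the phase response.

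*Key words:* Small phase theorem; Symmetric systems; Robust stability; Ideal transformers; Schur complements.

## 1 Introduction

The phases of a matrix [2] lead to a small phase theorem for multivariable feedback systems [3]. Yang, Chen and Qiu [1] proved its converse for symmetric plants and symmetric uncertainties. They observed that a complex symmetric sectorial matrix is diagonalized by a real congruence. A violation of the small phase condition at a finite frequency can therefore be exploited by an uncertainty $h(s)xx^T$, with $h$ scalar and $x\in\mathbb R^m$.

Reciprocal circuits are one of the motivations of [1]. In a circuit, $h(s)xx^T$ is a single branch coupled to the ports by $m-1$ ideal transformers, with turns ratios tuned to the plant. An uncertain RL or RC network usually contains no such device. We ask whether necessity still holds with fewer transformers, if arbitrarily many branches and internal nodes are allowed.

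There are reasons to expect that it does. For symmetric plants, the small gain condition is necessary even against diagonal uncertainty [4]. Likewise, by Youla's theorem [5], stability of a reciprocal multiport under all uncoupled passive terminations forces passivity. Moreover, when branch admittances range over a half plane, internal nodes can replace transformers at a given frequency [6, 7].

We show that the answer is negative for every fixed sector that contains the positive real axis and is narrower than a half plane. Suppose that $t\le m-1$ transformers are allowed, and put $q=\lceil m/(t+1)\rceil$. For stable, symmetric, frequency-wise sectorial plants, we prove the following.

1. Robust stability forces the non-strict small phase condition on certain Schur complements of size at most $t+1$. The strict condition on the same Schur complements gives robust stability after a constant real congruence, which preserves the phases (Theorem 2).
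2. Consequently, certain averages of $q$ phases obey the small phase bounds (Theorem 3). For $t=0$ this is, up to approximation, the only constraint on the phase response (Theorem 4).
3. The supremum of the violation of the small phase condition by a robustly stable plant is $\pi(1-1/q)$ (Corollary 1). It is $0$ for $t=m-1$ and already $\pi/2$ for $t=m-2$.

The closest earlier work is that of Woolcock and Schmid [8] on block diagonal phase bounded uncertainty. They note that the unstructured condition can be very conservative for general matrices, and give upper and lower bounds on a structured phase index. Khong, Mao, Qiu and Ringh [9] compute the angular stability radius of a complex symmetric matrix under real sectorial perturbations. Their uncertainty class is invariant under real congruence, so it places no limit on transformers. Exact conditions for uncertainty described by scaled relative graphs appear in [10, 11]. To our knowledge, neither the sharp bound for transformerless networks nor its dependence on $t$ was known.

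Section 2 proves the underlying matrix theorem. Section 3 derives the stability conditions, Section 4 shows their sharpness, and Section 5 concludes.

We write $(\cdot)^T$ and $(\cdot)^H$ for the transpose and the conjugate transpose, $e_i$ for the coordinate vectors, and $V_k$ for the first $k$ columns of $V$. Real and imaginary parts of matrices are taken entrywise. The set of stable proper real rational functions is $\mathcal{RH}_\infty$. Throughout, $0\le t\le m-1$, and $\alpha\le0\le\beta$ are constants with $\beta-\alpha<\pi$. We put

$$\Sigma=\{re^{j\phi}:r\ge0,\ \alpha\le\phi\le\beta\},\qquad J=(-\pi-\alpha,\ \pi-\beta),$$

and denote the closure of $J$ by $\bar J$.

## 2 Matrix Phases and Networks with Few Transformers

### 2.1 Phases and Windows

A matrix $A\in\mathbb C^{m\times m}$ is *sectorial* if its numerical range $W(A)=\{x^HAx:\|x\|=1\}$ omits $0$. It is then congruent to $\mathrm{diag}(e^{j\phi_1},\dots,e^{j\phi_m})$ with $\phi_1\ge\dots\ge\phi_m>\phi_1-\pi$. The $\phi_i$ are its *phases*. We use the following facts from [2].

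- The phases are invariant under congruence and depend continuously on $A$. Their sum is an argument of $\det A$.
- The arguments of $x^HAx$, $x\ne0$, fill the interval $[\phi_m,\phi_1]$.
- If $Y\in\mathbb C^{m\times q}$ has rank $q$, then
$$\phi_i(A)\ge\phi_i(Y^HAY)\ge\phi_{i+m-q}(A).\tag{1}$$

If $A=A^T$, the diagonalizing congruence can be chosen real [1, Theorem 1].

For $0\le a<b\le m$, the *window* $A_{(a,b]}$ is the Schur complement of the leading $a\times a$ block in the leading $b\times b$ block of $A$. Its *width* is $b-a$. Define

$$\mathcal V_{a,b}(A)=\{y\in\mathbb C^m:\ y_i=0\text{ for }i>b,\ \ (Ay)_i=0\text{ for }i\le a\}.$$

The map $y\mapsto w=(y_{a+1},\dots,y_b)$ is a bijection from this subspace onto $\mathbb C^{b-a}$, and

$$y^HAy=w^HA_{(a,b]}w.\tag{2}$$

Hence the windows of a sectorial matrix are sectorial. We take their phases in $[\phi_m(A),\phi_1(A)]$.

### 2.2 Admittance Matrices of Networks

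A *network* has finitely many nodes and branches, $m$ ports, and $t$ ideal two-winding transformers with turns ratios $\tau\in\mathbb R^t$. Unused transformers may be left disconnected. Each port, branch and winding joins a pair of nodes. If $p$ is the vector of node potentials, the port, branch and winding voltages are $Pp$, $Ep$, $F_1p$ and $F_2p$, where every row of $P,E,F_1,F_2$ has the form $e_a^T-e_b^T$.

Put $F(\tau)=F_1-\mathrm{diag}(\tau)F_2$. With branch admittances $h_e$, port voltages $v$, port currents $\xi$ and transformer currents $\zeta$, the circuit equations are

$$Pp=v,\qquad F(\tau)p=0,\qquad E^T\mathrm{diag}(h)Ep+F(\tau)^T\zeta=P^T\xi.\tag{3}$$

We assume that $P$ maps $\ker F(\tau)$ onto $\mathbb R^m$, since otherwise there is no admittance matrix.

Let all $h_e\in\Sigma$, and delete the branches with $h_e=0$. Choose a real linear map $v\mapsto p_v\in\ker F(\tau)$ with $Pp_v=v$, and define $X$ by $Xv=Ep_v$. Let the columns of $Z$ be a real basis of $E(\ker P\cap\ker F(\tau))$. In terms of $u=Ep$, equations (3) become

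$$u\in Xv+\operatorname{range}Z,\qquad Z^T\mathrm{diag}(h)u=0,\qquad \xi=X^T\mathrm{diag}(h)u.\tag{4}$$

The matrix $Z^T\mathrm{diag}(h)Z$ is sectorial, hence nonsingular. Thus $\xi=Bv$ for a unique symmetric matrix $B$. Let $\mathcal B_t$ be the closure of the set of all these matrices $B$, over networks of all sizes and all turns ratios.

The next theorem shows that a suitable real congruence leaves only the windows of width at most $t+1$ exposed to these networks.

**Theorem 1.** *Let $\mathcal K$ be a compact set of sectorial $m\times m$ matrices. Suppose that every window of width at most $t+1$ of every $A\in\mathcal K$ has its phases in $J$. Then there is a nonsingular $T\in\mathbb R^{m\times m}$ such that $I+T^TATB$ is nonsingular for all $A\in\mathcal K$ and $B\in\mathcal B_t$.*

The proof needs two lemmas. Put $\gamma=(\alpha+\beta)/2$ and $\theta=(\beta-\alpha)/2<\pi/2$. Given a network, let $L\ge0$ be the admittance matrix obtained on replacing each $h_e$ by the conductance $g_e=\mathrm{Re}(e^{-j\gamma}h_e)>0$. The first lemma is a version of a known Schur complement estimate for sectorial matrices [12].

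**Lemma 1.** *For all $v,w\in\mathbb C^m$, we have $v^HBv\in\Sigma$ and*

$$\mathrm{Re}(e^{-j\gamma}v^HBv)\ge v^HLv,\qquad |w^HBv|\le\sec^2\theta\,(w^HLw)^{1/2}(v^HLv)^{1/2}.$$

**Proof.** Write $\|u\|_g^2=\sum g_e|u_e|^2$. Then $v^HLv$ is the minimum of $\|\cdot\|_g^2$ on $Xv+\operatorname{range}Z$. Let $u$ solve (4). For every $u'\in Xw+\operatorname{range}Z$ we have $w^HBv=u'^H\mathrm{diag}(h)u$.

Taking $w=v$ and $u'=u$ gives $v^HBv=\sum h_e|u_e|^2\in\Sigma$ and

$$\mathrm{Re}(e^{-j\gamma}v^HBv)=\|u\|_g^2\ge v^HLv.$$

Taking $u'$ to be the minimizer for $w$, and using $|h_e|\le g_e\sec\theta$, gives

$$|w^HBv|\le\sec\theta\,(w^HLw)^{1/2}\|u\|_g.$$

For $w=v$ this yields $\|u\|_g\le\sec\theta\,(v^HLv)^{1/2}$. Substituting this bound completes the proof. ∎

The second lemma is where the transformers are counted.

**Lemma 2.** *There exist a nonsingular $V\in\mathbb R^{m\times m}$ and $c>0$, depending only on $m$ and $t$, with the following property. Let $L$ be the admittance matrix of any network with $t$ transformers and positive conductances, and let $\lambda_1\ge\dots\ge\lambda_m$ be its eigenvalues. Then*

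$$\det(V_k^TLV_k)\ge c\,\lambda_1\cdots\lambda_k\tag{5}$$

*holds for $k=m$, and fails for at most $t$ values of $k\in\{1,\dots,m-1\}$.*

**Proof.** *Step 1: removing the dependence on the size of the network.* For $Y\in\mathbb R^{m\times k}$, the Schur and Cauchy–Binet formulas give

$$\det(Y^TLY)=\frac{\sum_S\big(\prod_{e\in S}g_e\big)\det[X_SY,\ Z_S]^2}{\det(Z^T\mathrm{diag}(g)Z)}.$$

Here $S$ runs over the sets of $k+\operatorname{rank}Z$ branches, and the subscript selects rows.

Consider a term that is not identically zero in $Y$. Then $Z_S$ has full column rank. Choose $R$ with $k$ rows and $\ker R=\operatorname{range}Z_S$. The term is a positive multiple of $\det(RX_SY)^2$. The matrix $RX_S$ has rank $k$ and kernel

$$\{Pp:\ F(\tau)p=0,\ (Ep)_S=0\}.$$

The condition $(Ep)_S=0$ says that $p$ is constant on each component of the graph with edge set $S$. The kernel therefore depends only on $\tau$ and on the partition $\sigma$ that these components induce on the $2m+4t$ labelled terminals of the ports and windings. Let $\Pi_\sigma(\tau)$ be the orthogonal projector onto its orthogonal complement. Then

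$$\det(Y^TLY)=\sum_{\sigma:\ \operatorname{rank}\Pi_\sigma(\tau)=k}w_\sigma\det\big(Y^T\Pi_\sigma(\tau)Y\big),\tag{6}$$

with weights $w_\sigma\ge0$ independent of $Y$. There are finitely many partitions $\sigma$.

*Step 2: a codimension count.* Fix orthogonal projectors $\Pi_0,\dots,\Pi_t$ of distinct positive ranks $k_0,\dots,k_t$. We claim that the solutions $V=(v_{rs})$ of

$$\det(V_{k_i}^T\Pi_iV_{k_i})=0,\qquad i=0,\dots,t,\tag{7}$$

form a set of dimension at most $m^2-t-1$.

Write $\Pi_i=K_i^TK_i$, where $K_i$ has $k_i$ rows. Then (7) reads $f_i(V):=\det(K_iV_{k_i})=0$. After multiplying $V$ on the left by a fixed generic matrix, we may assume that the leading $k_i\times k_i$ minor of each $K_i$ is nonzero.

Order monomials lexicographically with $v_{1m}>\dots>v_{11}>v_{2m}>\dots>v_{m1}$. By Cauchy–Binet, the leading monomial of $f_i$ is

$$v_{1,k_i}\,v_{2,k_i-1}\cdots v_{k_i,1}.$$

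These $t+1$ monomials involve disjoint sets of variables, so their common zero set has codimension $t+1$. A homogeneous ideal and its initial ideal define complex varieties of equal dimension [14, Chapter 9]. The real zero set has no larger dimension, and the claim follows.

*Step 3: choice of $V$.* We use the standard properties of semialgebraic dimension [13]. The map $\tau\mapsto(\Pi_\sigma(\tau))_\sigma$ is semialgebraic and bounded. The closure $\mathcal X$ of its image is therefore compact and semialgebraic, of dimension at most $t$. Its points are tuples of orthogonal projectors, whose ranks are locally constant on $\mathcal X$.

Fix partitions $\sigma_0,\dots,\sigma_t$ and distinct positive ranks $k_0,\dots,k_t$. Let $\mathcal X'$ be the compact subset of $\mathcal X$ on which the selected projectors have these ranks. By Step 2, the pairs in $\mathcal X'\times\mathbb R^{m\times m}$ satisfying (7) form a set of dimension at most $t+(m^2-t-1)<m^2$.

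There are finitely many such sets. Choose a nonsingular $V$ outside their projections to $\mathbb R^{m\times m}$. By compactness there is $c\in(0,(\det V)^2]$ such that, at every point of every $\mathcal X'$, one of the determinants in (7) is at least $c$.

Hence, for each $\tau$, there are at most $t$ values of $k$ for which some $\Pi_\sigma(\tau)$ of rank $k$ has $\det(V_k^T\Pi_\sigma(\tau)V_k)<c$. The value $k=m$ is not among them. For every other $k$, (6) gives $\det(V_k^TLV_k)\ge c\sum w_\sigma$. Applying (6) to orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$ gives $\lambda_1\cdots\lambda_k\le\sum w_\sigma$. This proves (5). ∎

We now combine $V$ with a graded diagonal scaling, a device familiar from the theorem of Fisher and Fuller [15].

**Proof of Theorem 1.** We show that $T=\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^m)V^T$ works for all small $\epsilon>0$. Suppose not. Then, along a sequence $\epsilon\to0$, there are $A\in\mathcal K$, $B\in\mathcal B_t$ and unit vectors $x$ with $x+AMx=0$, where $M=TBT^T$.

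Approximate $B$ by the matrix of an actual network, and add a small conductance across each port. We may then assume that $L>0$ and $x+AMx\to0$. Put $y=-Mx$. Along a subsequence, $A,x,y$ converge to $A_*,x_*,y_*$, with $x_*=A_*y_*\ne0$.

By Lemma 1, $-x^Hy=x^HMx\in\Sigma$. Taking conjugates and limits gives

$$y_*^HA_*y_*\notin\{re^{j\phi}:r>0,\ \phi\in J\}.\tag{8}$$

We will contradict this by showing that $y_*\in\mathcal V_{a,b}(A_*)$ with $b-a\le t+1$.

By Lemma 1, $B=L^{1/2}KL^{1/2}$, where $\|K\|\le\sec^2\theta$ and the Hermitian part of $e^{-j\gamma}K$ is at least $I$. Every $k\times k$ minor of $V^TBV$ is therefore $O(\lambda_1\cdots\lambda_k)$. Here and below, implied constants depend only on $m,t,\theta$. Every orthogonal compression of $K$ has all its singular values at least $1$, so also

$$|\det(V_k^TBV_k)|\ge\det(V_k^TLV_k).$$

Put $s_k=\epsilon^{2k}\lambda_k$, so that $s_{k+1}\le\epsilon^2s_k$. Call $k$ *good* if (5) holds. The $k\times k$ minors of $M$ satisfy the following.

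- All of them are $O(s_1\cdots s_k)$.
- All but the leading principal minor are $O(\epsilon s_1\cdots s_k)$.
- If $k$ is good, the leading principal minor has modulus at least $cs_1\cdots s_k$.

Partition $M$, $x$ and $y$ after a good index $k<m$. Cramer's rule gives

$$M_{11}^{-1}=O(1/s_k),\qquad M_{11}^{-1}M_{12}=O(\epsilon),\qquad M_{21}M_{11}^{-1}=O(\epsilon),\qquad M/M_{11}=O(s_{k+1}),\tag{9}$$

where $M/M_{11}$ is the Schur complement. The equation $y=-Mx$ can be rewritten as

$$x_1=-M_{11}^{-1}y_1-M_{11}^{-1}M_{12}x_2,\qquad y_2=M_{21}M_{11}^{-1}y_1-(M/M_{11})x_2.\tag{10}$$

Let $a$ be the largest good index less than $m$ with $s_a\ge1/\epsilon$, or $a=0$ if there is none. Let $b$ be the next good index. By Lemma 2, $b-a\le t+1$. Pass to a subsequence on which $a$ and $b$ are constant.

If $a>0$, then (9) and (10) with $k=a$ show that the first $a$ entries of $x_*$ vanish. If $b<m$, then $s_b<1/\epsilon$ by the choice of $a$, so $s_{b+1}<\epsilon$. Then (9) and (10) with $k=b$ show that the last $m-b$ entries of $y_*$ vanish.

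Thus $0\ne y_*\in\mathcal V_{a,b}(A_*)$. By (2) and the hypothesis on windows, $y_*^HA_*y_*$ is nonzero with argument in $J$. This contradicts (8). ∎

## 3 Necessary Phase Conditions for Symmetric Systems

Let $\mathcal G_m$ be the set of symmetric $G\in\mathcal{RH}_\infty^{m\times m}$ such that $G(j\omega)$ is sectorial for all $\omega\in[0,\infty]$, with the usual normalization $G(0)>0$. The phases $\phi_i(\omega)=\phi_i(G(j\omega))$ are chosen continuously, starting from $\phi_i(0)=0$. The small phase condition requires that they all lie in $J$.

Let $\mathcal N_t$ be the set of $H\in\mathcal{RH}_\infty^{m\times m}$ that are admittance matrices of networks with at most $t$ transformers, whose branch admittances are real rational and satisfy $h_e(j\omega)\in\Sigma$ for $\omega>0$ away from poles. RL branches are covered by $[\alpha,\beta]=[-\pi/2,0]$, and RC branches by $[0,\pi/2]$.

By continuity, $H(j\omega)\in\mathcal B_t$ for all $\omega\in[0,\infty]$. By Lemma 1, $\mathcal N_t$ is contained in the class of symmetric phase bounded uncertainties studied in [1].

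We call $G$ *$t$-robust* if the negative feedback interconnection $G\#H$ is stable, that is, $(I+GH)^{-1}\in\mathcal{RH}_\infty^{m\times m}$, for every $H\in\mathcal N_t$.

**Theorem 2.** *Let $G\in\mathcal G_m$.*

*(i) If $G$ is $t$-robust, then all windows of $G(j\omega)$ of width at most $t+1$ have their phases in $\bar J$, for all $\omega\in[0,\infty]$.*

*(ii) If all these phases lie in $J$, then $T^TGT$ is $t$-robust for some nonsingular $T\in\mathbb R^{m\times m}$.*

**Proof.** (i) Suppose that $b-a\le t+1$ and that $G_{(a,b]}(j\omega_0)$ has a phase outside $\bar J$. This window is symmetric. By the real sectorial decomposition of [1], there is a real $w$ such that $f=w^TG_{(a,b]}w$ has that phase at $j\omega_0$. Scale $w$ so that one entry equals $1$, and pad it with zeros to obtain $x\in\mathbb R^m$ supported on $(a,b]$. Consider

$$H(s)=\kappa\sum_{i\le a}e_ie_i^T+h(s)xx^T,\qquad\kappa>0.$$

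The first term consists of conductances across ports. To realize the second, put the branch $h$ in series with the port where $x_i=1$ and with one winding of each of $b-a-1\le t$ transformers. Place their other windings across the remaining ports of the window, with ratios $x_i$. The branch voltage is then $x^Tv$.

Let $U=[e_1,\dots,e_a]$ and $G_{11}=U^TGU$. Then $\det(I+GH)=\det(I+\kappa G_{11})(1+hf_\kappa)$, where

$$f_\kappa=x^TGx-x^TGU(\kappa^{-1}I+G_{11})^{-1}U^TGx.$$

As $\kappa\to\infty$, $f_\kappa\to f$ uniformly on the extended imaginary axis, where $f$ has no zeros. For large $\kappa$, the continuous argument of $f_\kappa(j\omega)$ therefore starts in $J$ and lies outside $\bar J$ at $\omega_0$. At some $\omega_1\in(0,\omega_0)$ it equals $\pi-\beta$ or $-\pi-\alpha$.

Take

$$h(s)=r\left(\frac{\omega_1+\rho s}{\rho\,\omega_1+s}\right)^2,$$

with $\rho>0$ chosen so that the phase at $j\omega_1$ is $\beta$ or $\alpha$, respectively. At every positive frequency the phase of $h$ lies between $0$ and that value, so $H\in\mathcal N_t$. A suitable $r>0$ gives $1+hf_\kappa=0$ at $j\omega_1$. Hence $G$ is not $t$-robust.

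(ii) Apply Theorem 1 to $\mathcal K=\{G(j\omega):\omega\in[0,\infty]\}$, and let $H\in\mathcal N_t$. Since $\mathcal B_t$ is a cone, $\det(I+\kappa T^TGTH)$ has no zero on the extended imaginary axis for any $\kappa\in[0,1]$. By the argument principle, its number of zeros in the right half plane does not depend on $\kappa$. This number is $0$ at $\kappa=0$. ∎

Part (i) has the following consequence for the phases of $G$ itself.

**Theorem 3.** *Let $G\in\mathcal G_m$ be $t$-robust, and let $q=\lceil m/(t+1)\rceil$. Then, at every frequency,*

$$\frac1q\Big(\phi_1+\sum_{i=m-q+2}^m\phi_i\Big)\le\pi-\beta,\qquad \frac1q\Big(\phi_m+\sum_{i=1}^{q-1}\phi_i\Big)\ge-\pi-\alpha.\tag{11}$$

**Proof.** Let $A=G(j\omega)$, and choose $0=k_0<\dots<k_q=m$ with gaps at most $t+1$. The subspaces $\mathcal V_l=\mathcal V_{k_{l-1},k_l}(A)$ have direct sum $\mathbb C^m$.

Take $x$ such that $x^HAx$ has argument $\phi_1$. Choose nonzero $y_l\in\mathcal V_l$ such that $x$ lies in the range of $Y=[y_1,\dots,y_q]$. For $l'<l$, the vector $Ay_l$ vanishes on the support of $y_{l'}$. Thus $C=Y^HAY$ is triangular. By (2) and Theorem 2(i), its diagonal entries have arguments in $\bar J$.

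The segment from $C$ to its diagonal part consists of matrices with the same determinant and with numerical ranges inside $W(C)$. The sum of the phases is therefore constant along it. Hence $\sum_i\phi_i(C)\le q(\pi-\beta)$.

Now $\phi_1(C)=\phi_1$, and (1) bounds the other phases of $C$ from below. This gives the first inequality. The second follows in the same way, starting from $x$ for which $x^HAx$ has argument $\phi_m$. ∎

For $t=m-1$, (11) is the small phase condition of [1] with non-strict inequalities. For $t=0$, it says only that the average phase lies in $\bar J$.

## 4 Sharpness of the Phase Conditions

We now construct robustly stable plants whose entire phase response is prescribed, up to an arbitrarily small error.

**Theorem 4.** *Let $\psi_1,\dots,\psi_m:[0,\infty]\to\mathbb R$ be continuous, vanish at $0$ and $\infty$, and satisfy $\max_i\psi_i(\omega)-\min_i\psi_i(\omega)<\pi$ for all $\omega$. Suppose that, for each residue class of indices modulo $t+1$, the average of $\psi_i(\omega)$ over the class lies in $J$ for all $\omega$. Then for every $\delta>0$ there is a $t$-robust $G\in\mathcal G_m$ whose phases are, at every frequency, within $\delta$ of the decreasing rearrangement of $\psi_1(\omega),\dots,\psi_m(\omega)$.*

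We use an elementary approximation fact. Every continuous real function on $[0,\infty]$ that vanishes at both ends is a uniform limit of functions $\mathrm{Im}\,\ell(j\omega)$ with $\ell\in\mathcal{RH}_\infty$. Indeed, real polynomials in $(1-s)/(1+s)$ give all sine polynomials in $2\arctan\omega$. Taking $g=(1+\ell/n)^n$ with $n$ large, the same function is also a uniform limit of phase responses of scalars $g\in\mathcal G_1$.

The first step of the next lemma is a phase analogue of the equalization procedures in [16, 17]. The second step makes the factorization stable and rational.

**Lemma 3.** *Let $\psi_1\ge\dots\ge\psi_n$ be continuous on $[0,\infty]$ and vanish at both ends, with $\sum\psi_i=0$ and $\psi_1-\psi_n<\pi$. For every $\delta>0$ there is a unit lower triangular $\Lambda\in\mathcal{RH}_\infty^{n\times n}$ such that $\Lambda\Lambda^T$ belongs to $\mathcal G_n$ and has phases uniformly within $\delta$ of $\psi$.*

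**Proof.** *Step 1: equalizing the pivots.* Let $\mathcal D_n$ be the set of strictly decreasing $\chi\in\mathbb R^n$ with sum $0$ and $\chi_1-\chi_n<\pi$. We construct a continuous map $Q:[0,1]\times\mathcal D_n\to GL_n(\mathbb R)$ such that all leading principal minors of

$$Q(\eta,\chi)^T\,\mathrm{diag}(e^{j\eta\chi_1},\dots,e^{j\eta\chi_n})\,Q(\eta,\chi)\tag{12}$$

equal $1$.

For $n=1$ take $Q=1$. For $n\ge2$, choose $i$ with $a=\chi_i\ge0$ and $b=-\chi_{i+1}\ge0$. Put

$$c=\left(\frac{\sin\eta b}{\sin\eta(a+b)}\right)^{1/2},\qquad d=\left(\frac{\sin\eta a}{\sin\eta(a+b)}\right)^{1/2},$$

extended continuously to $\eta=0$. Let $Q_0$ have the columns

$$ce_i+de_{i+1},\quad -e_1,\dots,-e_{i-1},\quad \frac{ce_{i+1}-de_i}{c^2+d^2},\quad e_{i+2},\dots,e_n.$$

After congruence by $Q_0$, the first diagonal entry is $c^2e^{j\eta a}+d^2e^{-j\eta b}=1$. Its Schur complement is $\mathrm{diag}(e^{j\eta\chi'})$, where $\chi'\in\mathcal D_{n-1}$ is obtained by replacing the pair $\chi_i,\chi_{i+1}$ with its sum.

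The index $i$ is ambiguous only when an entry of $\chi$ is zero. Both choices then give the same $Q_0$ and $\chi'$, so these depend continuously on $(\eta,\chi)$. Setting $Q(\eta,\chi)=Q_0\,\mathrm{diag}(1,Q(\eta,\chi'))$ completes the induction.

*Step 2: a stable rational factor.* Approximate $\psi(\omega)$ uniformly by $\eta(\omega)\chi(\omega)$. Here $\chi-\psi$ is a small constant strictly decreasing vector with sum $0$. The function $\eta$ is continuous with values in $[0,1]$, vanishes at $0$ and $\infty$, and equals $1$ outside small neighborhoods of these points.

The matrix (12) then factors as $\Lambda_0(\omega)\Lambda_0(\omega)^T$, where $\Lambda_0$ is continuous, unit lower triangular, and real at both ends.

Any unit lower triangular $\Lambda$ can be written as $R(I+jN)$, with $R=\mathrm{Re}\,\Lambda$ and $N$ real and strictly lower triangular. Then $\Lambda\Lambda^T$ is congruent to $(I+jN)(I+jN)^T$. So it suffices to find a stable $\Lambda$ whose matrix $N(\omega)$ is uniformly close to the matrix $N_0(\omega)$ of $\Lambda_0$.

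The equation $\mathrm{Im}\,\Lambda=RN$ reads

$$N_{ik}=\mathrm{Im}\,\Lambda_{ik}-\sum_{k<l<i}R_{il}N_{lk}.$$

The sum involves only subdiagonals of index less than $i-k$. We can thus choose the entries $\Lambda_{ik}\in\mathcal{RH}_\infty$ one subdiagonal at a time, so that $\mathrm{Im}\,\Lambda_{ik}(j\omega)$ approximates

$$(N_0)_{ik}+\sum_{k<l<i}R_{il}N_{lk}.$$

This function is already determined, is continuous, and vanishes at both ends. Hence every entry of $N-N_0$ can be made arbitrarily small. ∎

**Proof of Theorem 4.** For each residue class $r$, choose $g_r\in\mathcal G_1$ whose phase approximates the class average and stays in $J$. Apply Lemma 3 to the decreasing rearrangement of the deviations from this average, and call the result $\Lambda_r$. Let $G_0$ be the direct sum of the blocks $g_r\Lambda_r\Lambda_r^T$, each placed on the indices of its class. If the approximations are close enough, $G_0$ belongs to $\mathcal G_m$ and has the required phases.

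We have $G_0=\Lambda D\Lambda^T$, where $D$ is diagonal with entries among the $g_r$, and $\Lambda$ is unit lower triangular with $\Lambda_{ik}=0$ for $0<i-k\le t$. A window of $G_0$ is the product of the corresponding diagonal blocks of $\Lambda$, $D$ and $\Lambda^T$. If its width is at most $t+1$, the block of $\Lambda$ is the identity. The window is then diagonal with phases in $J$.

Theorem 2(ii) gives a $t$-robust $G=T^TG_0T$, which has the same phases as $G_0$. ∎

**Remark 1.** For $t=0$, Theorems 3 and 4 match. The average phase must lie in $\bar J$, and every continuous response with spread less than $\pi$, zero end values and average in $J$ is a uniform limit of phase responses of $0$-robust plants. The zero value at $\infty$ is no restriction. A $0$-robust plant has $G(\infty)>0$, since otherwise a constant $H=\kappa I$ makes the loop ill-posed. By (11), its phases at $\infty$ are then zero.

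To measure the failure of the small phase condition, define

$$\nu(G)=\max_{\omega\in[0,\infty]}\max\{\phi_1(\omega)-(\pi-\beta),\ -\pi-\alpha-\phi_m(\omega)\}.$$

The condition holds exactly when $\nu(G)<0$.

**Corollary 1.** *For $0\le t\le m-1$,*

$$\sup\{\nu(G):\ G\in\mathcal G_m\text{ is }t\text{-robust}\}=\pi\left(1-\frac1{\lceil m/(t+1)\rceil}\right).$$

*In particular, $t$-robustness implies $\nu(G)\le0$ for all $G\in\mathcal G_m$ if and only if $t=m-1$.*

**Proof.** The first inequality in (11) gives

$$\phi_1-(\pi-\beta)\le(1-1/q)(\phi_1-\phi_m)\le(1-1/q)\pi.$$

The second gives the same bound for $-\pi-\alpha-\phi_m$.

Conversely, take $\Delta\in(0,\pi)$ and a small $\delta>0$. Put $\varphi=\pi-\beta-\Delta/q-\delta$ and

$$\psi_1=\frac{2\omega}{1+\omega^2}(\varphi+\Delta),\qquad \psi_2=\dots=\psi_m=\frac{2\omega}{1+\omega^2}\,\varphi.$$

The class of the index $1$ has $q$ elements. Since $J$ is longer than $\pi$, it contains $0$, $\varphi$ and $\varphi+\Delta/q$. It therefore contains all the class averages.

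Theorem 4 gives a $t$-robust plant with $\nu(G)\ge(1-1/q)\Delta-2\delta$. Let $\Delta\to\pi$ and $\delta\to0$. ∎

**Example 1.** Let $m=2$ and $\beta=-\alpha=45^\circ$, so that $J=(-135^\circ,135^\circ)$. Put $v=(1,2)^T$, $\epsilon=1/200$, $a=2+\sqrt3$, and

$$g(s)=\Big(\frac{s+a}{as+1}\Big)^2,\qquad \ell(s)=\frac{\sqrt3}{s+1},\qquad G=g\big[(v+\epsilon\ell e_2)(v+\epsilon\ell e_2)^T+\epsilon^2e_2e_2^T\big].$$

The phases of $G$ are $\arg g\pm\arcsin|\mathrm{Im}\,\ell|$. At $\omega=1$ they are $-60^\circ$ and $-180^\circ$. For $x=(-2+\epsilon(1-\sqrt3)/2,\ 1)^T$ we have $x^TG(j)x=-\epsilon^2$. Thus $H=\epsilon^{-2}xx^T$, which is one resistor behind one transformer, destabilizes $G$.

No network in $\mathcal N_0$ does so. For $t=0$, the rank one projectors in (6) have directions $(1,0)$, $(0,1)$ and $(1,\pm1)$. Hence $e_2^TLe_2\le v^TLv$. For $B\in\mathcal B_0$ and $b=v^TBv$, Lemma 1 then gives

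$$|v^TBe_2|\le2|b|,\qquad |B_{22}|\le2|b|.$$

If $b=0$, then $B=0$. Otherwise, the Schur complement $b'=B_{22}-(v^TBe_2)^2/b$ lies in $\Sigma$, and $|b'|\le6|b|$. Put $z=gb$ and $z'=\epsilon^2gb'$. Expanding the determinant at $s=j\omega$ gives

$$|\det(I+GB)-(1+z)(1+z')|\le(4\sqrt3\,\epsilon+14\epsilon^2)|z|<0.04|z|.$$

The arguments of $z$ and $z'$ lie in $[-165^\circ,45^\circ]$, so

$$|(1+z)(1+z')|\ge|z|\sin^215^\circ>0.06|z|.$$

The determinant never vanishes, and the argument of Theorem 2(ii) shows that $G$ is $0$-robust.

**Remark 2.** The assumption $\beta-\alpha<\pi$ is essential in Theorem 1, by the classical argument behind [4, 5]. Let $\Sigma$ be the closed right half plane, and let $A$ be symmetric with $W(A)\not\subset\Sigma$. If $I+A$ is nonsingular, then $S=(I-A)(I+A)^{-1}$ is symmetric and $\|S\|>1$. The Takagi factorization gives $u\ne0$ with $S\bar u=\|S\|u$. So there is a diagonal $D$ with $\|D\|<1$ and $DS\bar u=\bar u$.

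The diagonal matrix $B=(I-D)^{-1}(I+D)$ has entries in $\Sigma$ and makes $I+AB$ singular. Thus, at the matrix level, a half plane needs no transformer to expose a strict violation of the small phase condition.

## 5 Conclusion

For a fixed sector that contains the positive real axis and is narrower than a half plane, the necessity theorem of [1] requires $m-1$ ideal two-winding transformers, however large the rest of the network may be. With $t$ transformers, the supremum of the phase violation by a robustly stable symmetric sectorial plant is $\pi(1-1/\lceil m/(t+1)\rceil)$.

The plants we construct use ill-conditioned congruences, and the general proof gives no explicit bound on their condition number. How the violation depends on such a bound remains open.
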